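\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title[The critical number of drift parameters]{The critical number of drift parameters in adaptive tests for ergodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many drift parameters the adaptive likelihood ratio, Wald and Rao tests can handle when a $d$-dimensional ergodic diffusion is sampled at high frequency up to time $T$. For $d\ge3$ and any linear drift model with $p$ parameters and leverage of order $p$, the chi-squared approximation holds under the null hypothesis and under local alternatives if $p=o(T^{2d/(3d-4)})$. This order is sharp for every nondegenerate periodic diffusion: at the critical order, the statistics for a piecewise constant drift acquire an explicit positive shift. The exponent is sharp for $d=2$ as well, under sufficiently fast sampling. In particular, for $d\le3$ the tests remain valid with $p$ much larger than $T$. We also construct a score test that keeps the same level and local power far beyond the critical order.
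\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a $d$-dimensional ergodic diffusion given by
\begin{equation}\label{model}
dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dW_t,\qquad b(x,\beta)=b_0(x)+\sum_{j=1}^p\beta_je_j(x),
\end{equation}
where $a$, $b_0$ and the vector fields $e_j$ are known, and $\alpha$ and $\beta\in\R^p$ are unknown. The process is observed at $t_i=ih$, $0\le i\le n$, where $h=h_n$ satisfies
\[
T:=nh\to\infty,\qquad nh^2\to0 .
\]
The problem is to test
\[
H_0:\ \beta_1=\dots=\beta_r=0\qquad\text{against}\qquad H_1:\ \text{not }H_0 .
\]

Tests based on quasi likelihoods were developed by De Gregorio and Iacus \cite{DI} and Kitagawa and Uchida \cite{KiU}. Kawai and Uchida \cite{KU} separated the test for $\beta$ from the test for $\alpha$ by inserting a first-step estimator of $\alpha$. They obtained chi-squared limits, consistency and local power for the likelihood ratio, Wald and Rao statistics. In all these works the number of parameters is fixed. However, a test that is meant to tell whether the drift is wrong needs a rich family $e_1,\dots,e_p$, and then one must know how large $p$ may be.

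For $n$ independent observations the typical answer is $p=o(n^{2/3})$. It goes back to Portnoy \cite{P}. For the sharpness of such conditions, see He, Meng, Zeng and Xu \cite{HMZX} and Chardon, Pathak and Zhivotovskiy \cite{CPZ}. Chi-squared approximations with growing degrees of freedom also underlie the generalized likelihood ratio tests of Fan, Zhang and Zhang \cite{FZZ}, which were applied to scalar diffusions in \cite{FZ,AFP}. For time series regressions of growing dimension, see Gupta and Seo \cite{GS}. Mikusheva and S{\o}lvsten \cite{MS} showed that feedback from the noise to many future regressors biases least squares, and a bias of this kind is at work here. We know of no earlier result that locates the breakdown of the chi-squared approximation for diffusions.

Since the drift is estimated at rate $\sqrt T$, one might expect the condition $p=o(T^{2/3})$. We show that the critical order is instead
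\begin{equation}\label{crit}
p\asymp T^{2d/(3d-4)} .
\end{equation}
It equals $T^2$, $T^{6/5}$ and $T$ for $d=2,3,4$, and approaches Portnoy's order only as $d\to\infty$. Below \eqref{crit}, the three conclusions of \cite{KU} hold without any smoothness or localization of the $e_j$ (Theorem \ref{t1}). At \eqref{crit}, the tests have the wrong level for every periodic null model when the $e_j$ are piecewise constant, and we compute the limiting level (Theorems \ref{t2} and \ref{t3}). A modified score statistic removes the defect (Theorem \ref{t4}).

The exponent has a simple explanation. For $d\ge3$ the path needs a time of order $p^{1-2/d}$ to visit a given cube of volume $1/p$. The same scale appears in the variance bounds of Dalalyan and Rei{\ss} \cite{DR} for scalar additive functionals. We prove that, whatever the $e_j$ are, a piece of path of this length behaves like one replicate of a regression with an essentially bounded information matrix. The sample contains $K\asymp T/p^{1-2/d}$ replicates. The bias of the statistic is of order $p/K$, and its standard deviation is $\sqrt{2p}$.

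For $d\ge3$ our sufficient and necessary orders coincide. For $d=2$ they coincide for piecewise constant drifts and differ by a logarithmic factor for general $e_j$, provided that $n/T^3\to\infty$. For $d=1$ we give a sufficient condition only. The dimension of $\alpha$ is fixed throughout.

Section 2 lists the assumptions, Section 3 states the theorems, Section 4 gives examples, and Section 5 contains the proofs.

\section{Notation and assumptions}
We write $\|A\|^2=\tr(AA^\top)$, $\|A\|_\op$ for the operator norm, $\preceq$ for the order of symmetric matrices and $E_p$ for the identity matrix. Put $S(x,\alpha)=a(x,\alpha)a(x,\alpha)^\top$, and let $e(x)$ be the $p\times d$ matrix with rows $e_j(x)^\top$. The parameter $\alpha$ ranges over a fixed convex set. The true values are $\alpha_0$ and $\beta^*$, and we set $S=S(\cdot,\alpha_0)$ and $b^*=b(\cdot,\beta^*)$. The transition kernel of $X$ is $P_t$.

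The quantities $p,r,e_j,\beta^*$ may depend on $n$. The positive constants $c,C$ do not, and may change from line to line. The state space is either $\R^d$ or $\mathbb T^d=\R^d/\mathbb Z^d$. In the second case all coefficients are periodic, and the increments are still observed in $\R^d$. Let $D$ be a fixed bounded Borel subset of the state space. We assume the following.

\begin{enumerate}
\item[\bf A1] $a(\cdot,\alpha_0)$ is Lipschitz, $S(x,\alpha)\succeq cE_d$, and $S(x,\alpha)$ and its derivatives up to order two are bounded and continuous. Moreover, $|b^*(0)|\le C$ and $|b^*(x)-b^*(y)|\le C|x-y|$.
\item[\bf A2] $X$ is stationary with invariant law $\mu$, and its absolute regularity coefficient at lag $t$ is at most $Ce^{-ct}$.
\item[\bf A3] $P_t(x,G)\le C(1+t^{-d/2})\mu(G)$ for all $x$, all $t>0$ and all Borel sets $G\subset D$.
\item[\bf A4] The $e_j$ vanish outside $D$ and are linearly independent in $L^2(\mu)$. Every $f$ in their span satisfies $\sup|f|^2\le Cp\int|f|^2d\mu$. Also $r\ge cp$.
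\item[\bf A5] The first-step estimator satisfies $\sqrt n(\hat\alpha_n-\alpha_0)=O_P(1)$.
\end{enumerate}

\begin{remark}
On the torus, {\bf A2} and {\bf A3} follow from {\bf A1} for the stationary solution, by two-sided Gaussian bounds on the transition density. The same is true on $\R^d$ if $x^\top b^*(x)\le C-c|x|^2$; see \cite{MPZ,V}. The inequality in {\bf A4} is the usual leverage condition, and $p$ is the smallest possible order in it. For a fixed model, the first-step estimator used in \cite{KU} satisfies {\bf A5} under standard regularity and identifiability conditions \cite{K,UY}.
\end{remark}

The basic small quantity and the noncentrality parameter are
\[
\delta_n=\frac{p^{1-2/d}+\log^2T}{T}+\frac pn,\qquad
\lambda_n=T\min_{\beta_1=\dots=\beta_r=0}\int\bigl|S^{-1/2}\{b^*-b(\cdot,\beta)\}\bigr|^2d\mu .
\]
At and beyond the critical order we use the following weak restriction.
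\begin{enumerate}
\item[\bf B] $p\le T^C$ and $\delta_n\le T^{-c}$ for large $n$.
\end{enumerate}

\section{Main results}
\subsection{Asymptotic distributions below the critical order}
As in \cite{KU}, the second-step quasi log likelihood and the likelihood ratio statistic are
\begin{gather*}
U_n(\beta)=-\frac1{2h}\sum_{i=1}^n\bigl|S(X_{t_{i-1}},\hat\alpha_n)^{-1/2}\{X_{t_i}-X_{t_{i-1}}-hb(X_{t_{i-1}},\beta)\}\bigr|^2,\\
\Lambda_n=2\Bigl(\sup_{\beta\in\R^p}U_n(\beta)-\sup_{\beta_1=\dots=\beta_r=0}U_n(\beta)\Bigr).
\end{gather*}
The function $U_n$ is quadratic, and its Hessian will be shown to be invertible with probability tending to one. On that event the Wald and Rao statistics of \cite{KU} equal $\Lambda_n$. Every statement about $\Lambda_n$ therefore covers all three tests.

Let $\chi^2_r(\lambda)$ denote a noncentral chi-squared variable, and let $\chi^2_{r,\varepsilon}$ be the upper $\varepsilon$ point of $\chi^2_r$, where $0<\varepsilon<1$.

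\begin{theorem}\label{t1}
Assume {\bf A1}--{\bf A5} and $\sqrt p\,\delta_n\to0$.
\begin{enumerate}
\item[(i)] Under $H_0$, $\sup_x|P(\Lambda_n\le x)-P(\chi_r^2\le x)|\to0$.
\item[(ii)] If $\lambda_n/\sqrt p\to\infty$, then $P(\Lambda_n>\chi^2_{r,\varepsilon})\to1$.
\item[(iii)] If $\lambda_n=O(\sqrt p)$, then $\sup_x|P(\Lambda_n\le x)-P(\chi_r^2(\lambda_n)\le x)|\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d\ge3$, the condition $\sqrt p\,\delta_n\to0$ is equivalent to $p=o(T^{2d/(3d-4)})$. Indeed, the latter gives $p^{3/2}/n=o(T^2/n)$, and $T^2/n=nh^2\to0$. For $d\le2$ the condition reads $p=o(T^2/\log^4T)$ and $p=o(n^{2/3})$. No contiguity is assumed in (iii).
\end{remark}

\subsection{Breakdown at the critical order}
The first correction to the chi-squared approximation is deterministic.

\begin{theorem}\label{t2}
Assume {\bf A1}--{\bf A5}, {\bf B}, $H_0$ and $p\to\infty$. There are numbers $B_n$ with $|B_n|\le Cp\delta_n$ and random variables $\xi_n\overset d\to N(0,1)$ such that, for every $\eta>0$,
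\[
\Lambda_n=r+B_n+\sqrt{2r}\,\xi_n+O_P(T^\eta p\delta_n^{3/2}).
\]
\end{theorem}

We next compute $B_n$ for the \emph{histogram model}. Divide $\mathbb T^d$ into cubes of side $\rho=\rho_n$, and let the $e_j$ be the indicators of the cubes multiplied by the $d$ coordinate vectors. Take $r=p=d\rho^{-d}$, so that $H_0$ says that the drift is $b_0$.

Let $Q_0=[-\frac12,\frac12]^d$, and let $\bar P^\Sigma_s$ be the semigroup of Brownian motion on $\R^d$ with covariance $\Sigma$. For $d\ge2$ set
\[
\mathcal E_\Sigma(y)=\int_0^\infty\nabla\bar P_s^\Sigma1_{Q_0}(y)\,ds,\qquad
J(\Sigma)=\int_{Q_0}\mathcal E_\Sigma(y)^\top\Sigma\,\mathcal E_\Sigma(y)\,dy .
\]
Thus $\mathcal E_\Sigma$ is the Newtonian field of a uniformly charged cube, and $J(\Sigma)$ is its energy inside the cube. Since $\frac12\operatorname{div}(\Sigma\mathcal E_\Sigma)=-1_{Q_0}$, we have $J(\Sigma)>0$.

\begin{theorem}\label{t3}
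Let $d\ge2$. Take any fixed periodic $a$ and $b_0$ for which {\bf A1}--{\bf A3} and {\bf A5} hold under $H_0$ with $D=\mathbb T^d$, and denote the invariant density by $\mu(x)$. For the histogram model, assume {\bf B}, $p\ge\sqrt T$ and $hp^{2/d}\to0$. Then, under $H_0$,
\[
\frac{B_n}{\sqrt{2p}}\sim c_*\frac{p^{3/2-2/d}}T,\qquad
c_*=\sqrt2\,d^{-2+2/d}\int_{\mathbb T^d}\frac{J(S(x))}{\mu(x)}\,dx>0 .
\]
Consequently, if $p^{3/2-2/d}/T\to\kappa\in[0,\infty]$, the following hold.
\begin{enumerate}
\item[(i)] For $\kappa<\infty$, $(\Lambda_n-p)/\sqrt{2p}\overset d\to N(c_*\kappa,1)$.
\item[(ii)] For $\kappa=\infty$, $P(\Lambda_n>\chi^2_{p,\varepsilon})\to1$ although $H_0$ is true.
\end{enumerate}
In particular, the level tends to $\varepsilon$ if and only if $p=o(T^{2d/(3d-4)})$.
\end{theorem}

\begin{remark}
Values $p<\sqrt T$ are covered by Theorem \ref{t1}. At the critical order, {\bf B} always holds. For $d\ge3$ so does $hp^{2/d}\to0$, because $hT^{4/(3d-4)}\le hT=nh^2$. For $d=2$ this last condition amounts to $n/T^3\to\infty$ at the critical order.
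\end{remark}

\subsection{A score test beyond the critical order}
Let $K=\lfloor1/\delta_n\rfloor$ and $\nu=n/K$, and divide the indices into blocks
\[
I_u=\{i:(u-1)\nu<i\le u\nu\},\qquad u=1,\dots,K .
\]
Let $U_{n,u}$ be the part of $U_n$ with $i\in I_u$, and put $\hat s_u=(\nu h)^{-1/2}\partial_\beta U_{n,u}(0)$. Let $\hat G$ be the average of $(eS(\cdot,\hat\alpha_n)^{-1}e^\top)(X_{t_{i-1}})$ over the first $K_0=\lceil\sqrt K\rceil$ blocks. Define
\[
R_n^*=p+\frac1K\sum_{u,v\ge K_0+2,\ |u-v|\ge2}\hat s_u^\top\hat G^{-1}\hat s_v ,
\]
with $R^*_n=0$ if $\hat G$ is singular. Deleting diagonal terms is a familiar device in high-dimensional testing; see Chen and Qin \cite{CQ}.

\begin{theorem}\label{t4}
Assume {\bf A1}--{\bf A5}, {\bf B} and $r=p\to\infty$. Then (i)--(iii) of Theorem \ref{t1} hold with $R_n^*$ in place of $\Lambda_n$.
\end{theorem}

\section{Examples}
\subsection{Admissible models}
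Let $D$ be a cube or the torus, and let $\mu$ have a density bounded away from zero and infinity on $D$. The leverage condition in {\bf A4} then holds for trigonometric polynomials, for splines and piecewise polynomials of fixed degree on regular grids, and for full levels of the usual wavelet bases. It also holds for any uniformly bounded orthonormal system, however irregular. For instance, Theorems \ref{t1}, \ref{t2} and \ref{t4} apply to testing a $d$-dimensional Ornstein--Uhlenbeck drift against spline perturbations supported in a cube.

The table compares the critical exponent of $T$ for $\Lambda_n$ with the exponent below which Theorem \ref{t4} applies. The last row also requires $p\le nT^{-c}$.
\[
\begin{array}{c|ccccc}
d&2&3&4&6&d\to\infty\\ \hline
\Lambda_n:\ 2d/(3d-4)&2&6/5&1&6/7&2/3\\
R_n^*:\ d/(d-2)&\infty&3&2&3/2&1
\end{array}
\]

\subsection{Smooth alternatives}
For alternatives of smoothness $s$, the dimension suggested by minimax testing theory is $p\asymp T^{2d/(4s+d)}$; see \cite{IS}. For $d\ge3$ it is below the critical order exactly when $s>d/2-1$. The order $T^{2/3}$ would have required $s>d/2$. By contrast, this choice of $p$ satisfies {\bf B} for every $s>0$.

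\section{Proofs}
Write $\delta=\delta_n$. We assume {\bf B} throughout this section. It follows from the hypothesis of Theorem \ref{t1}: if $\sqrt p\,\delta\to0$, then $p\le\delta^{-2}\le T^2$, and $\delta\le(2p+\log^2T)/T$ gives $\delta\le CT^{-1/3}$.

The statistics are invariant under linear reparametrizations that preserve $H_0$. By Gram--Schmidt orthogonalization of $e_p,\dots,e_1$ we may assume that
\[
\phi:=eS^{-1/2}\quad\text{satisfies}\quad\int\phi\phi^\top d\mu=E_p .
\]
Then $\lambda_n=|\theta|^2$, where $\theta=\sqrt T(\beta^*_1,\dots,\beta_r^*)^\top$, and {\bf A4} gives $\|\phi(x)\|^2\le Cp$.

Let $\F_i=\sigma(X_t:t\le t_i)$ and $\phi_i=\phi(X_{t_{i-1}})$. Define standardized innovations by
\[
Z_i=(h\Sigma_i)^{-1/2}\int_{t_{i-1}}^{t_i}a(X_t,\alpha_0)\,dW_t,\qquad
\Sigma_i=\frac1h\E\Bigl[\int_{t_{i-1}}^{t_i}S(X_t)\,dt\Bigm|\F_{i-1}\Bigr].
\]
Each $Z_i$ is a function of the path of $X$ on $[t_{i-1},t_i]$. Given $\F_{i-1}$, it has mean zero, covariance $E_d$ and bounded moments of every order. With the blocks of Section 3.3, set
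\begin{gather*}
m_u=\nu^{-1/2}\sum_{i\in I_u}\phi_iZ_i,\qquad\Gamma_u=\nu^{-1}\sum_{i\in I_u}\phi_i\phi_i^\top,\\
\Delta_u=\Gamma_u-\E\Gamma_u,\qquad N_{uv}=m_um_v^\top-1_{\{u=v\}}\Gamma_u .
\end{gather*}
The variables $m_u$, $\Delta_u$ and $N_{uv}$ are centered. Also $\E\Gamma_u=\omega_uE_p$, where $\omega_u=|I_u|/\nu\to1$ uniformly. The corresponding quantities for the whole sample are
\[
M=\frac1{\sqrt K}\sum_um_u,\quad\Gamma=\frac1K\sum_u\Gamma_u,\quad\Delta=\Gamma-E_p=\frac1K\sum_u\Delta_u,\quad N=MM^\top-\Gamma=\frac1K\sum_{u,v}N_{uv}.
\]
All bounds below remain true, with the same $p$ and $K$, if some rows of $\phi$ are deleted.

We write $Y\prec y$ if $(\E|Y|^q)^{1/q}\le C_{q,\eta}T^\eta y$ for all $q\ge1$ and $\eta>0$. A quantity is \emph{negligible} if it is $O(T^{-L})$ for every $L$.

\subsection{Estimates for one block}
By {\bf A3} and {\bf A4}, for $l\ge0$,
\begin{equation}\label{g}
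\E[\phi_{i+l}\phi_{i+l}^\top\mid\F_{i-1}]\preceq g(l)E_p,\qquad g(l)=C\min\{p,\,1+(lh)^{-d/2}\}.
\end{equation}
The block length has been chosen so that
\begin{equation}\label{dyadic}
\sum_{k\ge0:\ 2^k\le4\nu}\{2^kg(2^k-1)\}^{1/2}\le C\sqrt\nu,\qquad\text{and hence}\qquad\sum_{0\le l\le2\nu}g(l)\le C\nu .
\end{equation}
To see this, note that $\nu\ge p$ and $\nu h\ge p^{1-2/d}+\log^2T$. The term $k=0$ is at most $C\sqrt p$. For $k\ge1$ and $t=2^kh$, the term is at most $Ch^{-1/2}(t\min\{p,1+t^{-d/2}\})^{1/2}$. Apart from the factor $Ch^{-1/2}$, the sums over $t\le p^{-2/d}$, over $p^{-2/d}<t\le1$ and over $t>1$ are bounded by $p^{1/2-1/d}$, by $p^{1/2-1/d}+\log T$ and by $\sqrt{\nu h}$, respectively.

The first lemma loses no logarithmic factor. This is what yields the exact critical order.

\begin{lemma}\label{l1}
For all $u,v$ and every deterministic $p\times p$ matrix $A$,
\[
\E\|\Gamma_u\|^2\le Cp,\qquad\E|\Gamma_v^{1/2}Am_u|^2\le C\|A\|^2,\qquad\E\{\tr(AN_{uv})\}^2\le C\|A\|^2 .
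\]
\end{lemma}

\begin{proof}
For $i\le j$, \eqref{g} gives $\E\tr(\phi_i\phi_i^\top\phi_j\phi_j^\top)\le p\,g(j-i)$. The first bound follows from \eqref{dyadic}.

We claim that for every $i$ and every $I\subset I_u$,
\begin{equation}\label{key}
\E\Bigl|\phi_i^\top A\sum_{j\in I}\phi_jZ_j\Bigr|^2\le C\nu\|A\|^2 .
\end{equation}
The terms with $j\ge i$ are orthogonal. By \eqref{g}, their sum has second moment at most $\sum_jg(j-i)\,\E\|A^\top\phi_i\|^2\le C\nu\|A\|^2$. Group the terms with $j<i$ according to $2^k\le i-j<2^{k+1}$, and put all the most distant ones into the group with the largest $k$ such that $2^k\le4\nu$. Each group has at most $2^k$ elements. Its sum $Y_k=A\sum_j\phi_jZ_j$ is $\F_{i-2^k}$-measurable, so
\[
\E|\phi_i^\top Y_k|^2\le g(2^k-1)\,\E|Y_k|^2\le2^kg(2^k-1)\|A\|^2 .
\]
Minkowski's inequality and \eqref{dyadic} prove \eqref{key}. Summing \eqref{key} over $i\in I_v$ gives the second bound.

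For $u<v$ we have $\E(m_v^\top Am_u)^2=\E|\Gamma_v^{1/2}Am_u|^2$, and the case $u>v$ follows by transposition. For $u=v$ we may take $A$ symmetric. Then
\[
\tr(AN_{uu})=\frac1\nu\sum_{i\in I_u}\Bigl[2Z_i^\top\phi_i^\top A\sum_{j\in I_u,\,j<i}\phi_jZ_j+\tr\{\phi_i^\top A\phi_i(Z_iZ_i^\top-E_d)\}\Bigr].
\]
The summands are martingale differences with second moments at most $C(\nu+p)\|A\|^2$. Since $p\le\nu$, the third bound follows.
\end{proof}

Blocks that are not adjacent are separated by a time of at least $\frac12\log^2T$. Link two entries of a tuple of block indices if they differ by at most one, and call the connected components \emph{clusters}. By {\bf A2}, the joint law of the blocks in different clusters is within negligible total variation distance of the product law. The block variables have all moments bounded by powers of $T$. Hence we may treat different clusters as independent, with a negligible error, and we do so without further comment. Among tuples of a fixed length, $O(K^s)$ have $s$ clusters. An entry that forms a cluster by itself is called \emph{isolated}.

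For example, for any set $\mathcal S$ of pairs,
\begin{equation}\label{pairs}
\E\Bigl(\sum_{(u,v)\in\mathcal S}\tr(AN_{uv})\Bigr)^2\le C|\mathcal S|\,\|A\|^2 .
\end{equation}
Indeed, the product of the terms $(u,v)$ and $(u',v')$ is centered unless every cluster of $(u,v,u',v')$ contains $u$ or $v$. This leaves $O(1)$ choices of $(u',v')$, and Lemma \ref{l1} applies to them.

\begin{lemma}\label{l2}
We have $\|\Gamma_u\|_\op\prec1$, $|m_u|\prec\sqrt p$ and $z^\top m_u\prec|z|$ for deterministic $z$. For every set $\mathcal U$ of blocks, $\|\sum_{u\in\mathcal U}\Delta_u\|_\op\prec|\mathcal U|^{1/2}$. In particular, $\|\Delta\|_\op\prec\delta^{1/2}$.
\end{lemma}

\begin{proof}
We apply the argument of Ahlswede and Winter \cite{AW} on successive scales. Call $(l,y)$ admissible if $\|\sum_{i\in I}\phi_i\phi_i^\top\|_\op\le y$ outside an event of negligible probability, uniformly over intervals $I$ of at most $l$ indices. The pair $(\lceil\nu/p\rceil,C\nu)$ is admissible because $\|\phi\|^2\le Cp$.

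Suppose that $(l,y)$ is admissible and $l\le2\nu$. Put $L=\lceil T^\eta\rceil$, and cut an interval of length at most $Ll$ into pieces of length $l$. Let $Y_1,Y_2,\dots$ be the sums over the even-numbered pieces, each replaced by zero if its operator norm exceeds $y$. By \eqref{g} and \eqref{dyadic}, the conditional mean of $Y_k$ given its predecessors is $\preceq lg(l)E_p\preceq C\nu E_p$. Since $e^{Y_k/y}\preceq E_p+2Y_k/y$, the Golden--Thompson inequality gives
\[
\E\tr\exp\Bigl(\sum_kY_k/y\Bigr)\le p\exp(2CL\nu/y).
\]
Thus $\|\sum_kY_k\|_\op\le2CL\nu+y\log^2T$ outside an event of negligible probability. The odd-numbered pieces are treated alike. Hence $(Ll,\,4CL\nu+2y\log^2T)$ is admissible.

Since $p\le T^C$, a bounded number of such steps reaches the length of a block. Therefore $P(\|\Gamma_u\|_\op>T^{2\eta})$ is negligible. Together with $\|\Gamma_u\|_\op\le Cp$, this proves the first assertion.

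Burkholder's inequality in Hilbert space gives $\E|m_u|^q\le C_qp^{q/2}$. Rosenthal's inequality for martingales gives $\E|z^\top m_u|^q\le C_q\E(z^\top\Gamma_uz)^{q/2}$ for $q\ge2$.

Finally, treat the even and odd blocks of $\mathcal U$ separately, and truncate $\Gamma_u$ at operator norm $T^\eta$. This changes the means negligibly. The matrix Hoeffding inequality \cite{Tr} states that a sum of $k$ independent centered symmetric $p\times p$ matrices of operator norm at most $y$ has operator norm above $x$ with probability at most $2p\exp\{-x^2/(8ky^2)\}$. The last assertions follow.
\end{proof}

\subsection{Expansion of the quadratic form}
Put $F_k=\tr(\Delta^kN)$ and $B=\E F_2-\E F_1$.

\begin{lemma}\label{l3}
\begin{enumerate}
\item[(i)] $\E|\Delta\Pi M|^2\le Cp\delta$ for every orthogonal projection $\Pi$, and $|B|\le Cp\delta$.
\item[(ii)] For every $\eta>0$,
\[
M^\top\Gamma^{-1}M=p+\tr N+B+O_P\bigl(T^\eta(\sqrt{p\delta}+p\delta^{3/2})\bigr).
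\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\[
\E|\Delta\Pi M|^2=K^{-3}\sum_{u,v,w,w'}\E\bigl[(\Delta_w\Pi m_u)^\top(\Delta_{w'}\Pi m_v)\bigr].
\]
Tuples with an isolated entry do not contribute. Those with one cluster contribute $O(T^\eta p/K^2)$ by Lemma \ref{l2}. There remain $O(K^2)$ tuples with two clusters of two entries each.

If $w$ is linked to $u$, the expectation is $(\E\Gamma_w\Pi m_u)^\top(\E\Gamma_{w'}\Pi m_v)$. For a unit vector $z$, Lemma \ref{l1} gives
\[
|z^\top\E\Gamma_w\Pi m_u|^2\le\E[z^\top\Gamma_wz]\,\E|\Gamma_w^{1/2}\Pi m_u|^2\le Cp .
\]
Otherwise $\Delta_w$ is independent of $m_u$, and $\Delta_{w'}$ of $m_v$. Then $\E|\Delta_w\Pi m_u|^2\le2\E\|\Delta_w\|^2\le Cp$, and likewise for the other factor. In both cases the expectation is $O(p)$, which proves the first bound.

Next, $F_2=|\Delta M|^2-\tr\Delta^2-\tr\Delta^3$. Here $\E\tr\Delta^2\le Cp/K$ by Lemma \ref{l1}, and $\tr\Delta^3\prec p\delta^{3/2}$. Also $\E F_1=K^{-2}\sum\E\tr(\Delta_wN_{uv})$, and only the $O(K)$ triples with one cluster contribute. For these, $\E N_{uv}=0$ and Lemma \ref{l1} give
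\[
|\E\tr(\Delta_wN_{uv})|=|\E\tr(\Gamma_wN_{uv})|\le\E\bigl[|\Gamma_w^{1/2}m_u|\,|\Gamma_w^{1/2}m_v|+\|\Gamma_w\|\,\|\Gamma_u\|\bigr]\le Cp .
\]
Thus $|B|\le Cp\delta$.

(ii) On the event $\|\Delta\|_\op\le\frac12$,
\[
M^\top\Gamma^{-1}M-p=\tr(\Gamma^{-1}N)=\tr N-F_1+F_2-\tr(\Delta^3\Gamma^{-1}N).
\]
The last term is bounded by $2\|\Delta\|_\op^3(|M|^2+\tr\Gamma)=O_P(T^\eta p\delta^{3/2})$. It remains to prove
\begin{equation}\label{var}
\operatorname{Var}F_k\prec p/K+p^2/K^3,\qquad k=1,2 .
\end{equation}
Write
\begin{equation}\label{terms}
F_k=K^{-k-1}\sum_{u,v,w_1,\dots,w_k}H,\qquad H=\tr(\Delta_{w_1}\cdots\Delta_{w_k}N_{uv}).
\end{equation}
Every term satisfies $H\prec p$. Call $H$ \emph{good} if, within its own tuple, either $u$ or $v$ is isolated, or no $w_j$ is linked to $u$ or $v$. A good term satisfies $\E H^2\prec p$. In the first case this follows by integrating out the isolated factor, whose covariance is at most $2E_p$. In the second case it follows from Lemma \ref{l1}, applied conditionally with $A=\Delta_{w_1}\cdots\Delta_{w_k}$.

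Now consider $\operatorname{Cov}(H,H')$, and let $s$ be the number of clusters of the combined tuple of length $2k+4$. The covariance vanishes if an entry is isolated, or if no cluster meets both tuples. We discard these cases, so $s\le k+2$.

Let $k=1$. A term whose own tuple is not connected is good. If $s=3$, all clusters have two entries and both terms are good. If $s=2$, at least one term is good, for otherwise the two tuples would be the two clusters. Hence
\[
\operatorname{Var}F_1\prec K^{-4}(K^3p+K^2p^{3/2}+Kp^2).
\]
The middle summand is the geometric mean of the other two, so \eqref{var} follows.

Let $k=2$. The tuples with $s\le3$ contribute $\prec K^{-3}p^2$. If $s=4$, all clusters have two entries and one cluster meets both tuples. Each tuple then has an entry that is isolated within it. If this entry is $u$ or $v$, the term is good. If neither $u$ nor $v$ is isolated, they cannot be paired with $w_1$ and $w_2$, because one of these is isolated. They are then paired with each other, and the term is again good. So the tuples with $s=4$ contribute $\prec K^{-2}p$. This proves \eqref{var}.
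\end{proof}

Superscripts $(1)$ and $(2)$ will refer to the first $r$ and the last $p-r$ coordinates.

\begin{lemma}\label{l4}
If $r\to\infty$, then $\tr N^{(11)}/\sqrt{2r}\overset d\to N(0,1)$. If $r$ is constant, then $M^{(1)}\overset d\to N(0,E_r)$.
\end{lemma}

\begin{proof}
Since $r\asymp p$, we may delete the last rows of $\phi$ and take $r=p$. For constant $p$, the martingale $M$ has predictable variation $\Gamma\overset P\to E_p$ and Lyapunov sum $O(1/n)$, and the claim follows.

For $p\to\infty$ we use the martingale method for degenerate $U$-statistics, as in Hall \cite{H}. By \eqref{pairs},
\[
\tr N=\sum_v\zeta_v+O_P(\sqrt{p/K}),\qquad\zeta_v=\frac2Km_v^\top Y_v,\qquad Y_v=\sum_{u\le v-2}m_u .
\]
Let $\mathcal G_v$ be the $\sigma$-field at the end of block $v$. The $\zeta_v$ are martingale differences for $(\mathcal G_v)$. Lemma \ref{l2} and Burkholder's inequality give $\E\zeta_v^4\prec p^2/K^2$, so $\sum_v\E\zeta_v^4=o(p^2)$. Separating even and odd $v$, we obtain
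\[
\sum_v\zeta_v^2=\sum_v\E[\zeta_v^2\mid\mathcal G_{v-2}]+o_P(p)=\frac4{K^2}\sum_v\omega_v|Y_v|^2+o_P(p).
\]
Moreover,
\[
|Y_v|^2=\sum_{u,u'\le v-2}\tr N_{uu'}+\sum_{u\le v-2}\tr\Delta_u+p\sum_{u\le v-2}\omega_u .
\]
The first two sums have $L^2$ norms $O(K\sqrt p)$ and $O(T^\eta p\sqrt K)$. Hence $\E\bigl||Y_v|^2-pv\bigr|=o(pK)$ uniformly in $v$, and $\sum_v\zeta_v^2/(2p)\overset P\to1$. The martingale central limit theorem \cite[Theorem 3.2]{HH} completes the proof.
\end{proof}

\subsection{Discretization and the first-step estimator}
Let $\hat m_u=(\nu h)^{-1/2}\partial_\beta U_{n,u}(\beta^*)$ and $\hat\Gamma_u=-(\nu h)^{-1}\partial^2_\beta U_{n,u}$. Define $\hat M$ and $\hat\Gamma$ from them in the same way as $M$ and $\Gamma$. For vectors $y=(y_u)$ indexed by a deterministic set of blocks, put
\[
[y]^2=\frac1K\Bigl|\sum_uy_u\Bigr|^2+\frac1K\sum_u|y_u|^2 .
\]

\begin{lemma}\label{l5}
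We have $[\hat m-m]=o_P(1)$. Moreover, $(1-\tau_n)\Gamma_u\preceq\hat\Gamma_u\preceq(1+\tau_n)\Gamma_u$ for all $u$, where $\tau_n=O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
The second assertion follows from {\bf A1} and {\bf A5}. For the first, only indices with $X_{t_{i-1}}\in D$ matter. For these, It\^o's formula gives $\Sigma_i=S(X_{t_{i-1}})+O(h)$, and
\[
\bar b_i=\int_{t_{i-1}}^{t_i}\{b^*(X_t)-b^*(X_{t_{i-1}})\}\,dt
\]
has conditional second moment $O(h^3)$. Taylor expansion in $\alpha$ gives
\[
\hat m_u-m_u=\nu^{-1/2}\sum_{i\in I_u}\phi_i\Bigl\{hV_{i,0}Z_i+\sum_{k\ge1}(\hat\alpha_n-\alpha_0)_kV_{i,k}Z_i+y_i\Bigr\}.
\]
Here the matrices $V_{i,k}$ are bounded and $\F_{i-1}$-measurable, and $|y_i|\le C(h^{-1/2}|\bar b_i|+|\hat\alpha_n-\alpha_0|^2|Z_i|)$. By martingale orthogonality, the terms containing $V_{i,k}$ contribute $O_P(ph^2+p/n)=o_P(1)$ to $[\hat m-m]^2$. By the Cauchy--Schwarz inequality, the $y_i$ contribute at most $C\|\Gamma\|_\op\sum_i|y_i|^2=O_P(nh^2+n^{-1})$.
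\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
With $z=\sqrt T(\beta-\beta^*)$ we have $U_n(\beta)-U_n(\beta^*)=z^\top\hat M-\frac12z^\top\hat\Gamma z$. The constraint in $H_0$ is $z^{(1)}=-\theta$. Maximizing with and without it gives
\begin{align*}
\Lambda_n={}&\hat M^\top\hat\Gamma^{-1}\hat M-\hat M^{(2)\top}(\hat\Gamma^{(22)})^{-1}\hat M^{(2)}\\
&+2\theta^\top\{\hat M^{(1)}-\hat\Gamma^{(12)}(\hat\Gamma^{(22)})^{-1}\hat M^{(2)}\}
+\theta^\top\{\hat\Gamma^{(11)}-\hat\Gamma^{(12)}(\hat\Gamma^{(22)})^{-1}\hat\Gamma^{(21)}\}\theta .
\end{align*}
Since $\E|M|^2=p$ and $p/n\to0$, Lemma \ref{l5} removes the hats in the first line at a cost $o_P(\sqrt p)$. Apply Lemma \ref{l3} to $\phi$ and to its last $p-r$ rows, and let $B_n$ be the difference of the two constants $B$. The first line then equals
\[
r+\tr N^{(11)}+B_n+o_P(\sqrt p)+O_P(T^\eta p\delta^{3/2}).
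\]
Under $H_0$ we have $\theta=0$, so Lemma \ref{l4} proves Theorem \ref{t2}.

Now let $\sqrt p\,\delta\to0$. By Lemmas \ref{l2}, \ref{l3}(i) and \ref{l5},
\[
|\hat\Gamma^{(12)}(\hat\Gamma^{(22)})^{-1}\hat M^{(2)}|\le|\Delta^{(12)}M^{(2)}|+O_P(T^\eta\delta\sqrt p)+o_P(1)=o_P(p^{1/4}).
\]
The term quadratic in $\theta$ is $\lambda_n(1+o_P(1))$. Therefore
\[
\Lambda_n=r+\tr N^{(11)}+2\theta^\top M^{(1)}+\lambda_n+o_P(\sqrt p+\lambda_n).
\]
Here $\tr N^{(11)}=O_P(\sqrt p)$ and $\theta^\top M^{(1)}=O_P(\sqrt{\lambda_n})$. Since $\chi^2_{r,\varepsilon}=r+O(\sqrt r)$, assertion (ii) follows.

For (iii), which contains (i), we pass to subsequences. If $r\to\infty$, then both $(\Lambda_n-r-\lambda_n)/\sqrt{2r}$ and $(\chi_r^2(\lambda_n)-r-\lambda_n)/\sqrt{2r}$ converge in law to $N(0,1)$. If $r$ is constant and $\theta$ converges, then $\Lambda_n=|M^{(1)}+\theta|^2+o_P(1)$, and Lemma \ref{l4} applies. The limit laws are continuous, so the distribution functions converge uniformly.
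\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Step 1: reduction to one cube.} The assumptions give $h/\rho^2\to0$ and
\begin{equation}\label{scale}
p\delta\le C\log^2T\cdot p^{2-2/d}/T .
\end{equation}
Normalize the basis separately in each cube $Q$. On $Q$, the only nonzero $d\times d$ block of $\phi$ is
\[
\Bigl(\int_QS^{-1}d\mu\Bigr)^{-1/2}S^{-1/2}=\mu(Q)^{-1/2}\{E_d+O(\rho)\}.
\]
Replace it by $\mu(Q)^{-1/2}E_d$. The resulting function is again orthonormal and satisfies \eqref{g}. The replacement changes $\Gamma_u$ by $\prec\rho$ in operator norm and $m_u$ by $\prec\rho\sqrt p$. Only $O(K^k)$ terms of \eqref{terms} contribute to $\E F_k$, so $B$ changes by $O(T^\eta\rho p\delta)$. This is $o(p^{2-2/d}/T)$ because $p\ge\sqrt T$. We may therefore compute $B$ after the replacement.

Write $\chi=1_Q$ and
\[
\gamma_Q=\frac1{n\mu(Q)}\sum_{i=1}^n\chi(X_{t_{i-1}}),\qquad M_Q=\frac1{\sqrt{n\mu(Q)}}\sum_{i=1}^n\chi(X_{t_{i-1}})Z_i .
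\]
Then
\begin{equation}\label{cells}
\E F_1=\sum_Q\E\bigl[\gamma_Q(|M_Q|^2-d\gamma_Q)\bigr],\qquad\E F_2=2\sum_Q|\E\gamma_QM_Q|^2+O(T^\eta p\delta^2).
\end{equation}
The first identity holds because $\E N=0$. For the second, use \eqref{terms}. The pairing $\{u,v\},\{w_1,w_2\}$ has mean zero. Each of the other two pairings gives $\sum_Q|\E\gamma_QM_Q|^2$, up to $O(K)$ tuples with a single cluster. Such tuples contribute $O(T^\eta p\delta^2)$.

For $l\ge1$ and bounded $f$ define
\[
\mathcal D_lf(x)=h^{-1/2}\E_x[Z_1f(X_{lh})],\qquad\mathcal D'_lf(x)=h^{-1/2}\E_x[(|Z_1|^2-d)f(X_{lh})],
\]
and let $\mathcal D_{l,k}$ be the $k$-th component of $\mathcal D_l$. We have
\[
n\mu(Q)(|M_Q|^2-d\gamma_Q)=\sum_j\chi(X_{t_{j-1}})(|Z_j|^2-d)+2\sum_{i<j}\chi(X_{t_{i-1}})\chi(X_{t_{j-1}})Z_i^\top Z_j .
\]
Each summand is uncorrelated with the observations before time $t_j$. The Markov property therefore gives the exact formulas
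\begin{align}
\E\gamma_QM_Q&=\frac{\sqrt h}{(n\mu(Q))^{3/2}}\sum_{l\ge1}(n-l)_+\int_Q\mathcal D_l\chi\,d\mu,\label{e1}\\
\E\bigl[\gamma_Q(|M_Q|^2-d\gamma_Q)\bigr]&=\frac{\sqrt h}{(n\mu(Q))^2}\sum_{l\ge1}(n-l)_+\int_Q\mathcal D_l'\chi\,d\mu\notag\\
&\quad+\frac{2h}{(n\mu(Q))^2}\sum_{l,l'\ge1}(n-l-l')_+\sum_{k=1}^d\int_Q\mathcal D_{l,k}(\chi\mathcal D_{l',k}\chi)\,d\mu .\label{e2}
\end{align}

\emph{Step 2: a bound and a limit for $\mathcal D_l$.} We use the following classical facts about uniformly parabolic operators with bounded Lipschitz coefficients \cite{F}. The transition density is continuous, positive and at most $Ct^{-d/2}$ for $t\le1$, and
\begin{equation}\label{schauder}
\sup|\nabla^kP_tf|\le Ct^{-k/2}\sup|f|,\qquad k=1,2,\quad t\le1 .
\end{equation}
Hence $\mu$ has a continuous positive density. By Doeblin's condition, the oscillation of $P_tf$ is at most $Ce^{-ct}\int|f|dx$ for $t\ge1$.

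Let $|f|\le1_Q$, and put $\psi(s)=s^{-1/2}\min(1,s^{-d/2})$. These facts and the semigroup property give $\sup|\nabla P_tf|\le C\rho^{-1}\psi(t/\rho^2)$ for all $t>0$. Consequently
\begin{equation}\label{dom}
|\mathcal D_lf|+|\mathcal D_l'f|\le C\rho^{-1}\psi(lh/\rho^2).
\end{equation}
For $l=1$ this is just the bound $Ch^{-1/2}$. For $l\ge2$, replace $f(X_{lh})$ by $P_{(l-1)h}f(X_h)-P_{(l-1)h}f(x)$ and use the gradient bound. The function $\psi$ is decreasing, and it is integrable because $d\ge2$.

Take any sequence of cubes whose centers $x_Q$ converge to a point $x$, and put $\Sigma=S(x)$. Suppose that $|f_n|\le C1_Q$, that $f_n(x_Q+\rho\,\cdot)\to\bar f$ almost everywhere, and that $lh/\rho^2\to s>0$. We claim that
\begin{equation}\label{lim}
\rho\,\mathcal D_lf_n(x_Q+\rho y)\to\Sigma^{1/2}\nabla\bar P_s^\Sigma\bar f(y).
\end{equation}
The process $(X_{\rho^2t}-x_Q)/\rho$ started at $y$ converges weakly to Brownian motion with covariance $\Sigma$. Its densities at times near $s$ are uniformly bounded. Thus $g_n(y):=P_{(l-1)h}f_n(x_Q+\rho y)\to\bar P_s^\Sigma\bar f(y)$. By \eqref{schauder} the second derivatives of $g_n$ are bounded, so the gradients converge too. Since $h^{-1/2}\E[Z_1(X_h-X_0)^\top\mid X_0]=S(X_0)^{1/2}+O(\sqrt h)$, Taylor's formula shows that the left side of \eqref{lim} equals $S(x_Q+\rho y)^{1/2}\nabla g_n(y)+O(\sqrt h/\rho)$. This proves the claim.

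\emph{Step 3: passage to the limit.} The sums in \eqref{e1} and \eqref{e2} are Riemann sums with mesh $h/\rho^2$. By \eqref{dom} and \eqref{lim}, dominated convergence applies to them. Since $\int_{Q_0}\nabla\bar P^\Sigma_s1_{Q_0}=0$ by symmetry, \eqref{e1} gives
\[
|\E\gamma_QM_Q|^2=o\Bigl(\frac{\rho^2}{T\mu(Q)}\Bigr).
\]
By \eqref{dom}, the first term of \eqref{e2} is $O(\sqrt h/\rho)\cdot\rho^2/(T\mu(Q))$. In the second term use \eqref{lim} twice. After division by $2\rho^2/(T\mu(Q))$, it converges to
\begin{multline*}
\int_0^\infty\!\!\int_0^\infty\!\!\int_{Q_0}\operatorname{div}\bigl\{\Sigma\bar P_s^\Sigma(1_{Q_0}\nabla\bar P_{s'}^\Sigma1_{Q_0})\bigr\}\,dy\,ds\,ds'\\
=-\int_0^\infty\!\!\int_0^\infty\!\!\int_{Q_0}(\nabla\bar P^\Sigma_s1_{Q_0})^\top\Sigma\,\nabla\bar P^\Sigma_{s'}1_{Q_0}\,dy\,ds\,ds'=-J(\Sigma).
\end{multline*}
The sequence of cubes was arbitrary and $J$ is continuous, so these asymptotics are uniform in $Q$. Now \eqref{cells} yields
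\[
B_n\sim\frac{2\rho^2}T\sum_Q\frac{J(S(x_Q))}{\mu(Q)}\sim\frac{2(p/d)^{2-2/d}}T\int_{\mathbb T^d}\frac{J(S(x))}{\mu(x)}\,dx .
\]
By \eqref{scale} and {\bf B}, the remainder in Theorem \ref{t2} is $o_P(B_n)$. Assertions (i) and (ii) follow. The last statement follows by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
All block indices below are at least $K_0+2$. For a symmetric matrix $A$ put
\[
q_A(y,y')=\frac1K\sum_{|u-v|\ge2}y_u^\top Ay_v',\qquad\text{so that}\qquad|q_A(y,y')|\le3\|A\|_\op[y][y'] .
\]
Let $G$ be the average of $\phi_i\phi_i^\top$ over the first $K_0$ blocks, and take $A=G^{-1}$. Lemma \ref{l2} gives $\|A-E_p\|_\op=o_P(1)$.

We have $\hat s_u=\hat m_u+K^{-1/2}\hat\Gamma_u\theta$. Put $y_u=K^{-1/2}\Gamma_u\theta$. Then $[m]=O_P(\sqrt p)$ and $[y]=O_P(\sqrt{\lambda_n})$, and Lemma \ref{l5} shows that
\[
R_n^*-p=q_A(m,m)+2q_A(y,m)+q_A(y,y)+o_P(\sqrt p+\lambda_n).
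\]
Block $K_0+1$ is not used, so we may condition on $A$ and treat it as deterministic.

By \eqref{pairs}, $q_{A-E_p}(m,m)$ has second moment at most $C\|A-E_p\|^2=o(p)$. Again by \eqref{pairs}, $q_{E_p}(m,m)=\tr N+o_P(\sqrt p)$, because only $o(K^2)$ pairs are missing.

In $q_A(y,m)$ write $\Gamma_u=\omega_uE_p+\Delta_u$. The first part has second moment $O(\lambda_n)$ by orthogonality of the $m_v$. The second part is $K^{-3/2}\sum_{|u-v|\ge2}\theta^\top\Delta_uAm_v$. Each summand has second moment $\prec\lambda_n$, and only $O(K^2)$ pairs of summands have no isolated entry. So $q_A(y,m)=O_P(\sqrt{\lambda_n})$.

Finally, restoring the $O(K)$ terms with $|u-v|\le1$ in $q_A(y,y)$ costs $O_P(T^\eta\lambda_n/K)$. Lemma \ref{l2} then gives $q_A(y,y)=\lambda_n(1+o_P(1))$. Since $p\to\infty$, we conclude that
\[
R_n^*=p+\tr N+\lambda_n+o_P(\sqrt p+\lambda_n).
\]
The three assertions follow from Lemma \ref{l4}, as in the proof of Theorem \ref{t1}.
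\end{proof}

\end{document}
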